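\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\PT}{\widetilde{\mathbb{P}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\m}{\mathbf{m}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\Gl}{\Gamma_{\mathrm{loc}}}
\newcommand{\Gh}{\Gamma_{\mathrm{hid}}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\begin{document}
\title{Exact Recovery in the General Hypergraph Stochastic Block Model with Sublinear Communities}
\author{Claude}
\date{Autonomous unpublished manuscript}
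\maketitle

\begin{abstract}
We study exact recovery in the general hypergraph stochastic block model (HSBM) when the $k$ communities may have sizes of different orders, anywhere between $n^{\delta}$ and $n$, and each hyperedge probability may depend on $n$ in its own way. The generalized Chernoff--Hellinger divergence, which gives the threshold for communities of linear size, no longer decides the problem. We show that two quantities take its place. One is a version of that divergence weighted by the community sizes. The other compares information with entropy over all ways of hiding several small communities inside larger ones. We prove a converse and an achievability theorem with no assumption on the hyperedge probabilities. They give a sharp threshold whenever the likelihood ratios are bounded, or the parameters follow power laws, or all communities have size $n^{1-o(1)}$. The threshold contains those of Abbe and Sandon and of Zhang and Tan, including the parameters that the latter left open, and that of Hajek, Wu and Xu for one hidden community of polynomial size. In the usual logarithmic-degree scaling it is attained in polynomial time, under a separation condition on the linear-size communities alone.
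\end{abstract}

\section{Introduction}

In the stochastic block model (SBM)~\cite{holland}, $n$ nodes carry hidden community labels, and edges appear independently with probabilities determined by the labels. \emph{Exact recovery} asks for the whole partition without a single mistake. Its sharp threshold was found in~\cite{abh,mns} for two symmetric communities. Abbe and Sandon~\cite{as} found it for the general SBM, where it is expressed by the Chernoff--Hellinger divergence. Related thresholds have recently been obtained for models with geometry~\cite{gj} and with node data~\cite{asadi}.

The hypergraph SBM (HSBM)~\cite{gd} describes interactions among groups of nodes. After the symmetric cases were treated in~\cite{kim,chien}, Zhang and Tan~\cite{zt} considered the general $d$-uniform model. They introduced the generalized Chernoff--Hellinger (GCH) divergence $D_+(i,j)$ and proved that exact recovery is impossible if $\min_{i\ne j}D_+(i,j)<1$. They also gave an efficient algorithm for $\min_{i\neq j}D_+(i,j)>1$, outside a set $\Xi$ of parameters for which two communities have the same second-order degree profile. Dumitriu and Wang~\cite{dw} carried the threshold over to non-uniform hypergraphs.

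In these threshold theorems every community holds a constant fraction of the nodes. Sublinear communities are listed among the open problems in the survey~\cite{abbe}. The closest result is due to Hajek, Wu and Xu~\cite{hwx}, who found the sharp threshold for \emph{one} small community in an otherwise homogeneous graph. For several small communities~\cite{chenxu,jalali} and for a planted sub-hypergraph~\cite{liang}, the bounds we know of do not identify the sharp constant. This paper gives the threshold for the general model. Our setting differs from that of~\cite{zt} in three ways.
\begin{enumerate}
\item The expected community sizes are arbitrary sequences bounded below by $n^{\delta}$.
\item The hyperedge probabilities need not share a common scale, and several hyperedge orders may be present.
\item No condition is placed on second-order degree profiles. In particular, a community may be visible only through its hyperedges with other small communities, which are themselves hidden.
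\end{enumerate}

\subsection{Main Contributions}
\begin{enumerate}
\item We identify a \emph{local ratio} and a \emph{hiding ratio}, and show for three broad classes of parameters that the threshold lies where the smaller of the two equals one (Theorems~\ref{thm:conv}--\ref{thm:sharp}). To our knowledge this is new even for graphs. The presence of a local and a global condition was discovered in~\cite{hwx} for one community. Here the global condition is a family of inequalities, similar in form to the subset conditions of sparse support recovery~\cite{sc}.

\item We prove achievability without first proving almost exact recovery. The usual two-stage analysis is difficult here, because a vanishing fraction of a large community can outnumber a small community. Instead we condition on the overlap between the truth and a posterior sample, and work at the scale set by the number of disagreements. The main step shows that scattering parts of small communities among many hosts is never better than moving whole communities. We use two classical tools: the exchangeability of the truth and a posterior sample (see~\cite{zk}), and conditioning combined with superadditivity of relative entropy~\cite{csiszar}.

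\item For the hyperedge probabilities of~\cite{zt}, we extend the polynomial-time guarantee to sublinear communities, down to the new threshold (Theorem~\ref{thm:alg}).
\end{enumerate}

\subsection{Organization}
Section~\ref{sec:model} defines the model and Section~\ref{sec:main} states the results. Section~\ref{sec:alg} describes the estimators. Achievability is proved in Section~\ref{sec:ach} and the converse in Section~\ref{sec:conv}. Section~\ref{sec:end} lists what remains open. The appendices contain two analytic lemmas and the analysis of the efficient algorithm.

\section{Preliminaries and Problem Statement}\label{sec:model}

\subsection{Notation}
Logarithms are natural, and ``with high probability'' means with probability $1-o(1)$. Boldface letters are ordered tuples of labels from $[k]=\{1,\dots,k\}$. The tuple $i\m$ is $\m$ with $i$ prepended, and maps act on tuples entrywise. For labelings $z,z'\in[k]^n$ we write $z\sim z'$ if they differ by a permutation of $[k]$.

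For $u,v\ge0$ and $0<t<1$, let
\[
g_t(u,v)=tu+(1-t)v-u^tv^{1-t},\qquad \varphi(u|v)=u\log(u/v)-u+v,
\]
where $\varphi(0|v)=v$, and $\varphi(u|0)=\infty$ for $u>0$. For $P,R\in[0,1]$, let
\[
\Delta_t(P,R)=g_t(P,R)+g_t(1-P,1-R),\qquad \KL(P\|R)=\varphi(P|R)+\varphi(1-P|1-R),\qquad H^2=2\Delta_{1/2}.
\]
Thus $\KL$ is the relative entropy of two Bernoulli laws, and $H$ is their Hellinger distance, which is a metric.

\subsection{The HSBM with sublinear communities}
Fix $k\ge2$, a finite set $\cD\subset\{2,3,\dots\}$ of orders, and $\delta\in(0,1)$. All other parameters may depend on $n$. The labels $Z_1,\dots,Z_n$ are i.i.d.\ with law $(p_1,\dots,p_k)$, and we assume throughout that
\[
n_i\triangleq np_i\ge n^{\delta}\qquad\text{for all } i\in[k].
\]
Let $\cT=\bigcup_{d\in\cD}[k]^d$ and $\cM=\bigcup_{d\in\cD}[k]^{d-1}$. Each $\bb\in\cT$ has a probability $P_{\bb}\in[0,1]$ that is invariant under reordering of $\bb$. Given $Z$, each set $e\subset[n]$ with $|e|\in\cD$ is a hyperedge of $G$ independently with probability $P_{Z(e)}$, where $Z(e)$ lists the labels in $e$.

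For a tuple $\bb$ of length $r$, put
\[
N_{\bb}=n_{b_1}\cdots n_{b_r}/r!.
\]
Call $z$ \emph{typical} if $\big||z^{-1}(i)|-n_i\big|\le n_i^{2/3}$ for all $i$. By Chebyshev's inequality, $Z$ is typical with probability at least $1-kn^{-\delta/3}$. For typical $z$ and symmetric $F\ge0$,
\[
\sum_{|e|=r}F(z(e))=(1+o(1))\sum_{\bb\in[k]^r}N_{\bb}F(\bb).
\]

\subsection{Objective}
\begin{definition}[Exact recovery]
An estimator $\widehat Z=\widehat Z(G)$, which may use the model parameters, achieves exact recovery if $\PP(\widehat Z\sim Z)\to1$.
\end{definition}
We denote the posterior probability of a labeling by $\Pi(z)=\PP(Z=z\mid G)$.

\section{Main Results and Discussions}\label{sec:main}

\subsection{Two measures of separation}

\begin{definition}[Local ratio]
For $i\ne j$, let $D_t(i,j)=\sum_{\m\in\cM}N_{\m}\Delta_t(P_{i\m},P_{j\m})$, and define
\[
\Gl=\min_{i\ne j}\ \sup_{0<t<1}\ \frac{D_t(i,j)}{t\log n_i+(1-t)\log n_j}.
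\]
\end{definition}
This ratio concerns the classification of one node when all other labels are known. The expected number of nodes confused between $i$ and $j$ is then at most about $n_i^tn_j^{1-t}e^{-D_t(i,j)}$.

\begin{definition}[Hiding ratio]
A \emph{hiding map} is a map $h:[k]\to[k]$, other than the identity, such that $h\circ h=h$ and $n_{h(b)}>n_b$ whenever $h(b)\ne b$. For $0<t<1$, let
\[
E(h)=\sum_{b\in[k]}n_b\log\frac{n_{h(b)}}{n_b},\qquad
K_t(h)=\sum_{\bb\in\cT}N_{\bb}\frac{\Delta_t(P_{\bb},P_{h(\bb)})}{1-t},\qquad
K_1(h)=\sum_{\bb\in\cT}N_{\bb}\KL(P_{\bb}\|P_{h(\bb)}).
\]
For $0<t\le 1$, define $\Gh(t)=\min_hK_t(h)/E(h)$, with the value $\infty$ if there is no hiding map.
\end{definition}
A hiding map absorbs each moved community $b$ into a larger host $h(b)$. The quantity $E(h)$ measures the entropy of the locations of the moved communities inside their hosts, and $K_1(h)$ bounds the information that $G$ carries about them. For fixed $n$, $K_t(h)$ increases to $K_1(h)$ as $t\uparrow1$.

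\subsection{Main results and discussions}

\begin{theorem}[Converse]\label{thm:conv}
No estimator achieves exact recovery if $\liminf_n\Gl<1$ or $\liminf_n\Gh(1)<1$.
\end{theorem}

\begin{theorem}[Achievability]\label{thm:ach}
Suppose that $\liminf_n\Gl>1$, and that $\liminf_n\Gh(t)>1$ for some fixed $t\in(0,1)$. Then there is $c>0$ such that, for large $n$, with probability at least $1-n^{-c}$ every $z\not\sim Z$ satisfies $\Pi(z)<\Pi(Z)$. In particular, maximizing $\Pi$ achieves exact recovery.
\end{theorem}

\begin{theorem}[Sharp threshold]\label{thm:sharp}
Assume one of the following.
\begin{itemize}
\item[(A)] Bounded ratios: for a constant $C$, we have $P_{\ba}\le CP_{\bb}$ and $1-P_{\ba}\le C(1-P_{\bb})$ for all $\ba,\bb\in\cT$ of equal length.
\item[(B)] Power laws: $n_i=\Theta(n^{\alpha_i})$ and $P_{\bb}=\Theta(n^{-\beta_{\bb}}\log n)$ for constants $\alpha_i,\beta_{\bb}>0$.
\item[(C)] Nearly linear sizes: $n_i=n^{1-o(1)}$ for all $i$, with arbitrary $P_{\bb}$.
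\end{itemize}
Let $\Gamma=\min\{\Gl,\Gh(1)\}$. Exact recovery is possible if $\liminf_n\Gamma>1$ and impossible if $\liminf_n\Gamma<1$. Under (C), the same holds with $\Gl$ in place of $\Gamma$.
\end{theorem}

The last theorem concerns the logarithmic-degree scaling
\begin{equation}\label{eq:scaling}
P_{\bb}=Q_{\bb}\frac{\log n}{n^{d-1}}\quad(\bb\in[k]^d),\qquad p_i\to\bar p_i\ge0,\qquad \frac{\log n_i}{\log n}\to\alpha_i,
\end{equation}
with constants $Q_{\bb}>0$. Let $\cK=\{i:\bar p_i>0\}$. For $\m$ of length $r\ge0$, let $\bar N_{\m}=\bar p_{m_1}\cdots\bar p_{m_r}/r!$, and put
\[
f_{ij}(t)=\sum_{\m\in\cM}\bar N_{\m}\,g_t(Q_{i\m},Q_{j\m}),\qquad
B^{(d)}_{is}=\sum_{\m\in[k]^{d-2}}\bar N_{\m}Q_{is\m}.
\]
Under~\eqref{eq:scaling} we have $D_t(i,j)=(f_{ij}(t)+o(1))\log n$, uniformly in $t$.

\begin{theorem}[Efficient recovery]\label{thm:alg}
Assume~\eqref{eq:scaling}, and assume that the vectors $(B^{(d)}_{is})_{d\in\cD,s\in\cK}$ are distinct for distinct $i\in\cK$. The polynomial-time algorithm of Section~\ref{sec:alg} achieves exact recovery if
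\begin{equation}\label{eq:weighted}
\min_{i\ne j}\ \max_{0<t<1}\ \frac{f_{ij}(t)}{t\alpha_i+(1-t)\alpha_j}>1 .
\end{equation}
If the left side is less than one, exact recovery is impossible.
\end{theorem}

We add three comments.
\begin{enumerate}
\item Away from the critical value, Theorems~\ref{thm:conv} and~\ref{thm:ach} differ only in the order of the limits $t\uparrow1$ and $n\to\infty$. The order can matter when a rare type of hyperedge with a very large likelihood ratio carries much of $K_1(h)$. We do not determine the threshold in that situation.
\item If $\alpha_i<1$, the denominator in~\eqref{eq:weighted} is less than one. Exact recovery can therefore be possible although a GCH divergence is below one.
\item Theorems~\ref{thm:ach} and~\ref{thm:sharp} are information-theoretic. The model contains planted dense subgraph and noisy parity problems, for which there is evidence of computational hardness~\cite{hwxcomp,fpv}. We therefore do not expect an efficient algorithm in full generality.
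\end{enumerate}

\subsection{Recovering prior results from Theorem~\ref{thm:sharp}}

\subsubsection{Communities of linear size~\cite{as,zt,dw}}
Take~\eqref{eq:scaling} with all $\bar p_i>0$. Then $\max_tf_{ij}(t)$ is the GCH divergence $D_+(i,j)$, and case (C) gives the threshold $\min_{i\ne j}D_+(i,j)=1$ for any set of orders. This includes the set $\Xi$, on which the threshold was conjectured in~\cite{zt}. For a single order, the second-order degree profile of community $i$ is $(\bar p_sB^{(d)}_{is})_s$. Hence Theorem~\ref{thm:alg} contains the polynomial-time achievability of~\cite{zt} outside $\Xi$.

\subsubsection{One hidden community~\cite{hwx}}
Let $k=2$, $\cD=\{d\}$ and $n_2=o(n)$. Suppose that a hyperedge has probability $P$ inside community $2$ and $R$ otherwise, with bounded ratios. The two conditions become
\[
\liminf_n\frac{n_2^{d-1}\KL(P\|R)}{d!\,\log(n/n_2)}>1,\qquad
\liminf_n\ \sup_t\frac{n_2^{d-1}\Delta_t(P,R)}{(d-1)!\,(t\log n_2+(1-t)\log n)}>1 .
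\]
For $d=2$ these are the conditions of~\cite{hwx}, with the second written in Chernoff form. That paper fixes the community size. It also covers subpolynomial sizes and non-Bernoulli observations, which we do not.

With several small communities, it is not enough to test them one at a time.
\begin{example}
Let $k=3$, $\cD=\{2\}$ and $n_2=n_3=n^{\alpha}$. Let $P_{23}=3n^{-\alpha}\log n$, and let all other probabilities equal $n^{-\alpha}\log n$. Then
\[
\Gl\to\min\Big\{\sup_t\frac{g_t(3,1)}{1-t+t\alpha},\ \frac{(\sqrt3-1)^2}{\alpha}\Big\},
\]
and this limit tends to $\varphi(3|1)\approx1.30$ as $\alpha\to0$. Hiding one small community in community $1$ gives $K_1/E\to\varphi(3|1)/(1-\alpha)>1$. Hiding both gives half of this value. For small $\alpha$, recovery is therefore impossible, and the only violated condition is the one that hides both communities.
\end{example}

\section{The Estimators}\label{sec:alg}
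For Theorems~\ref{thm:ach} and~\ref{thm:sharp} we maximize $\Pi$ over all labelings. For Theorem~\ref{thm:alg} we maximize it over a list of polynomial length. The list is built by the scheme of splitting, spectral clustering and local refinement used in~\cite{zt}. Let $\eta>0$ be a small constant.
\begin{enumerate}
\item \emph{Splitting.} Place each potential hyperedge in a set $W$ independently with probability $\eta$.
\item \emph{Spectral embedding.} For $d\in\cD$ and $u\ne v$, let $A^{(d)}_{uv}$ be the number of order-$d$ hyperedges of $G\cap W$ containing $u$ and $v$, divided by $\eta\log n$. Set the diagonal to zero. Represent node $v$ by concatenating, over $d$, the $v$-th rows of the best rank-$k$ approximations of the matrices $A^{(d)}$.
\item \emph{Coarse labelings.} For every tuple of centers $(v_i)_{i\in\cK}$, give each node the label of its nearest center.
\item \emph{Refinement.} For each coarse labeling, relabel all nodes simultaneously. Node $v$ receives the label $i\in[k]$ that maximizes $n_i$ times the likelihood of the observations on $\{e\notin W:v\in e\}$, with the other nodes at their coarse labels.
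\item \emph{Selection.} Output a refined labeling with the largest posterior probability.
\end{enumerate}
The small communities first appear in Step 4. Step 5 compares only products of prior and likelihood, so all steps take polynomial time. The analysis is in Appendix~\ref{app:alg}.

\section{Proof of Achievability (Theorems~\ref{thm:ach} and~\ref{thm:sharp})}\label{sec:ach}

\subsection{Properties of the divergences}
The next two lemmas are proved in Appendix~\ref{app:div}.

\begin{lemma}\label{lem:basic}
Let $P,R\in[0,1]$ and $0<t<1$.
\begin{itemize}
\item[(a)] $\Delta_t(P,R)$ is concave in $t$, and $\min\{t,1-t\}H^2\le\Delta_t\le H^2$.
\item[(b)] $\Delta_t(P,R)/(1-t)$ is nondecreasing in $t$ and at most $\KL(P\|R)$. In particular, $H^2\le\KL$.
\item[(c)] If $C\ge1$, $P\le CR$ and $1-P\le C(1-R)$, then $\Delta_t(P,R)/(1-t)\ge(1-C(1-t))\KL(P\|R)$.
\end{itemize}
\end{lemma}

Given a positive sequence $\omega$ and two sequences $P,R$ in $[0,1]$, we say that $P\approx R$ \emph{at weight $\omega$} if $\omega H^2(P,R)\to0$. This is an equivalence relation.

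\begin{lemma}\label{lem:stable}
Fix $t\in(0,1)$ and a weight $\omega$. All other symbols denote sequences in $[0,1]$.
\begin{itemize}
\item[(a)] If $P\approx P'$, $R\approx R'$ and $\omega H^2(P,R)=O(1)$, then $\omega\Delta_t(P,R)-\omega\Delta_t(P',R')\to0$.
\item[(b)] If $r\approx r'$, and $\omega\KL(r\|P)$ and $\omega\KL(r'\|R)$ are bounded, then
\[
t\,\omega\KL(r\|P)+(1-t)\,\omega\KL(r'\|R)\ge\omega\Delta_t(P,R)-o(1).
\]
\item[(c)] If $\theta\to0$, and $\omega\KL(r\|P)$ and $\theta\omega\KL(r'\|P)$ are bounded, then $(1-\theta)r+\theta r'\approx r$.
\end{itemize}
\end{lemma}

We record two consequences of $\Gl\ge1$. First, Lemma~\ref{lem:basic}(a) gives
\begin{equation}\label{eq:sep}
\sum_{\m\in\cM}N_{\m}H^2(P_{i\m},P_{j\m})\ge\delta\log n\qquad(i\ne j).
\end{equation}
Second, suppose that a hiding map $h$ sends $b$ to $c\ne b$. Then $h(b\m)=h(c\m)$, so
\[
H^2(P_{b\m},P_{c\m})\le2H^2(P_{b\m},P_{h(b\m)})+2H^2(P_{c\m},P_{h(c\m)}).
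\]
Multiply by $n_bN_{\m}\le(\max\cD)\min\{N_{b\m},N_{c\m}\}$ and sum over $\m$. With~\eqref{eq:sep}, this yields
\begin{equation}\label{eq:Klow}
K_{1/2}(h)\ge\frac{\delta\log n}{2\max\cD}\ \max_{b:h(b)\ne b}n_b .
\end{equation}

\subsection{Conditioning on the overlap}
Given $G$, draw $Z'$ from $\Pi$, independently of $Z$. The law of $(Z,Z',G)$ is invariant under permutations of the nodes and under exchanging $Z$ and $Z'$. The \emph{cell} $(a,b)$ consists of the nodes with $Z_v=a$ and $Z'_v=b$. Rows of cells thus correspond to $Z$, and columns to $Z'$.

For a matrix $\ell=(\ell_{ab})$, let $\cO_\ell$ be the event that the cells have sizes $\ell_{ab}$. Call $\ell$ typical if its row sums and its column sums are the class sizes of typical labelings. Define
\[
L=L(\ell)=n-\max_{\tau}\sum_b\ell_{\tau(b)b},
\]
where $\tau$ ranges over the permutations of $[k]$. On $\cO_\ell$ we have $Z\sim Z'$ if and only if $L=0$. Let
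\[
w(\ell)=\min\{\PP(\cO_\ell\mid Z=z),\ \PP(\cO_\ell\mid Z'=z')\},
\]
where the class sizes of $z$ and $z'$ are the row and column sums of $\ell$. By symmetry, the choice of $z$ and $z'$ does not matter.

\begin{proposition}\label{prop:main}
Under the assumptions of Theorem~\ref{thm:ach}, there is $c_1>0$ such that $w(\ell)\le n^{-c_1L}$ for all large $n$ and all typical $\ell$ with $L\ge1$.
\end{proposition}

The proof is by contradiction and ends in Section~\ref{sec:large}. If the proposition fails, then along a subsequence there are typical matrices $\ell$ with $L\ge1$ and
\[
w(\ell)\ge e^{-o(\Lambda)},\qquad\text{where }\Lambda\triangleq L\log n .
\]
Pass to a further subsequence on which the maximizing permutation $\tau$ is fixed, each $n_b/L$ converges in $[0,\infty]$, and each $\ell_{ab}/n_b$ converges to a limit $x_b(a)$. Each $x_b$ is a probability vector.

Call a label $b$ \emph{large}, \emph{medium} or \emph{tiny} according as $\lim n_b/L$ is infinite, finite and positive, or zero. Let $\cL$ be the set of large labels, which may be empty. The sums of row $\tau(b)$ and of column $b$ both lie in $[\ell_{\tau(b)b},\ell_{\tau(b)b}+L]$. Hence $\tau(\cL)=\cL$, and for $b\in\cL$ we have $n_{\tau(b)}/n_b\to1$ and $x_b(\tau(b))=1$.

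Call the cell $(a,b)$ \emph{thick} if $x_b(a)>0$. For tuples of equal length, put $x_{\bb}(\ba)=\prod_lx_{b_l}(a_l)$, and say that $\ba$ \emph{fits} $\bb$ if $x_{\bb}(\ba)>0$. The \emph{type} of a node set is its multiset of cells, which we write as a pair of tuples $(\ba,\bb)$. The sizes of thick cells tend to infinity. So for any $F\ge0$ that depends only on the type,
\begin{equation}\label{eq:count}
\sum_eF(e)\ge(1-o(1))\sum_{\bb\in\cT}N_{\bb}\sum_{\ba\text{ fits }\bb}x_{\bb}(\ba)F(\ba,\bb).
\end{equation}
Here and below, $e$ ranges over all potential hyperedges.

Let $\PT=\PP(\cdot\mid\cO_\ell)$. By symmetry, $r_e=\PT(e\in G\mid Z,Z')$ depends only on the type of $e$. A \emph{row grouping} $\cA$ is a partition of the $k^2$ cells into groups, each contained in one row. It divides the potential hyperedges into \emph{blocks} according to their multisets of groups. Let $r^{\cA}_e$ be the average of $r$ over the block of $e$. Let $M(\cA)$ be the number of ways to divide the classes of $Z$ into groups of the sizes prescribed by $\ell$. Column groupings are defined in the same way, with $Z'$ in place of $Z$.

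\begin{lemma}\label{lem:budget}
For every row grouping $\cA$,
\[
\sum_e\KL(r^{\cA}_e\|P_{Z(e)})\le\log M(\cA)+o(\Lambda).
\]
The same holds for column groupings, with $P_{Z'(e)}$ in place of $P_{Z(e)}$.
\end{lemma}
\begin{proof}
Let $\kappa$ record the group of every node. It determines $Z$. Under $\PT$ and given $Z$, it is uniform on $M(\cA)$ values. Therefore, for every hypergraph $g$,
\[
\PT(G=g\mid\kappa)\le M(\cA)\,\PT(G=g\mid Z)\le\frac{M(\cA)}{w(\ell)}\,\PP(G=g\mid Z).
\]
The relative entropy of $\PT(G\in\cdot\mid\kappa)$ with respect to $\PP(G\in\cdot\mid Z)$ is thus at most $\log M(\cA)+o(\Lambda)$. The second law is a product, so this relative entropy is at least the sum of the relative entropies of the marginals. By symmetry, $\PT(e\in G\mid\kappa)$ is constant on each block, and so it equals $r_e^{\cA}$. Exchanging $Z$ and $Z'$ gives the column statement.
\end{proof}

If every cell is its own group, then $M\le(kn)^L$, because it suffices to list the $L$ nodes outside the cells $(\tau(b),b)$ together with their labels. Hence
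\begin{equation}\label{eq:crude}
\sum_e\KL(r_e\|P_{Z(e)})=O(\Lambda),\qquad\sum_e\KL(r_e\|P_{Z'(e)})=O(\Lambda).
\end{equation}
By $H^2\le\KL$, the triangle inequality and~\eqref{eq:count},
\begin{equation}\label{eq:fit}
N_{\bb}H^2(P_{\ba},P_{\bb})=O(\Lambda)\qquad\text{whenever $\ba$ fits $\bb$.}
\end{equation}

\begin{lemma}\label{lem:dominant}
Suppose that a block of a row or column grouping $\cA$ has $N$ members, and that a fraction $1-o(1)$ of them have the same type as $e$. Then $r_e^{\cA}\approx r_e$ at weight $N/\Lambda$.
\end{lemma}
\begin{proof}
Write $r_e^{\cA}=(1-\theta)r_e+\theta r'$, where $\theta\to0$ and $r'$ is the average of $r$ over the other types in the block. For a row grouping, $P_{Z(\cdot)}$ has a constant value $P$ on the block. For a column grouping, the same is true of $P_{Z'(\cdot)}$. By~\eqref{eq:crude} and convexity, $N\KL(r_e\|P)$ and $\theta N\KL(r'\|P)$ are $O(\Lambda)$. Now apply Lemma~\ref{lem:stable}(c).
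\end{proof}

\subsection{Disagreements that involve the smaller communities}\label{sec:small}
Fix $t\in(0,1)$ and $\varepsilon>0$ such that $\Gh(t)\ge1+\varepsilon$ for large $n$. Define
\[
X=\sum_{\bb\in\cT}N_{\bb}\sum_{\ba}x_{\bb}(\ba)\frac{\Delta_t(P_{\bb},P_{\ba})}{1-t},\qquad
S=\sum_{b\notin\cL}\sum_{a\in\cL}n_bx_b(a)\log\frac{n_a}{n_b}.
\]
Note that $0\le S=O(\Lambda)$. We bound $X$ from both sides in terms of $S$.

\begin{lemma}\label{lem:upper}
$X\le S+o(\Lambda)$.
\end{lemma}
\begin{proof}
We use a row grouping $\cA$ and a column grouping $\cA'$. In both, each cell in a column outside $\cL$ is its own group. The remaining cells are merged along rows in $\cA$ and along columns in $\cA'$. The rows and columns outside $\cL$ contain $O(L)$ nodes. Writing $s_a=(1+o(1))n_a$ for the sum of row $a$, we get
\begin{equation}\label{eq:M}
\log M(\cA')=O(L),\qquad
\log M(\cA)\le O(L)+\sum_{b\notin\cL}\sum_{a\in\cL}\log\binom{s_a}{\ell_{ab}}\le S+o(\Lambda).
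\end{equation}
The last step uses $\log\binom{s_a}{\ell_{ab}}\le\ell_{ab}\log(n_a/n_b)+O(n_b)$ and $\ell_{ab}=n_b(x_b(a)+o(1))$.

In both groupings, every thick cell holds a fraction $1-o(1)$ of the nodes of its group. Indeed, it is either a group by itself or a cell $(\tau(b),b)$ with $b\in\cL$. Let $e$ have type $(\ba,\bb)$ with $\ba$ fitting $\bb$, and work at weight $N_{\bb}/\Lambda$. Lemma~\ref{lem:dominant} gives $r_e^{\cA}\approx r_e\approx r_e^{\cA'}$. Lemma~\ref{lem:budget} for $\cA'$, together with~\eqref{eq:M}, gives $r_e^{\cA'}\approx P_{\bb}$. By Lemma~\ref{lem:basic}(b), and then Lemma~\ref{lem:stable}(a) with~\eqref{eq:fit},
\[
N_{\bb}\KL(r_e^{\cA}\|P_{\ba})\ge N_{\bb}\frac{\Delta_t(r_e^{\cA},P_{\ba})}{1-t}=N_{\bb}\frac{\Delta_t(P_{\bb},P_{\ba})}{1-t}+o(\Lambda).
\]
Sum using~\eqref{eq:count}, and apply Lemma~\ref{lem:budget} for $\cA$.
\end{proof}

The next lemma passes from the mixtures $x_b$ to hiding maps. Replacing a label outside $\cL$ by a large label multiplies $N_{\bb}$ by a factor that tends to infinity. After such a replacement, \eqref{eq:fit} becomes an approximate equality at the original weight.

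\begin{lemma}\label{lem:lower}
$X\ge(1+\varepsilon)S-o(\Lambda)$.
\end{lemma}
\begin{proof}
Draw independent labels $Y_b\sim x_b$ for $b\in[k]$. Set $h(b)=\tau^{-1}(Y_b)$ if $Y_b\in\cL$, and $h(b)=b$ otherwise. This map fixes $\cL$ pointwise and sends every moved label into $\cL$. For large $n$ it is therefore a hiding map or the identity. In both cases $K_t(h)\ge(1+\varepsilon)E(h)$, since both sides vanish for the identity. Also $\E[E(h)]=S+o(\Lambda)$, because $n_{\tau(c)}/n_c\to1$ for $c\in\cL$. It remains to show that $\E[K_t(h)]\le X+o(\Lambda)$.

Fix $\bb\in\cT$, and let $\ba^*=(Y_{b_l})_l$. Define a second random tuple $\ba$ as follows. At the first position $l$ where a label occurs in $\bb$, put $a_l=Y_{b_l}$. At every other position, draw $a_l\sim x_{b_l}$ afresh. Then $\ba$ has law $x_{\bb}$. It suffices to prove, for each of the finitely many outcomes of positive probability, that
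\begin{equation}\label{eq:round}
N_{\bb}\Delta_t(P_{\bb},P_{h(\bb)})\le N_{\bb}\Delta_t(P_{\bb},P_{\ba})+o(\Lambda).
\end{equation}

If $h(\bb)=\bb$, the left side is zero. Otherwise, let $l$ be the first position with $h(b_l)\ne b_l$, and let $\bb'$ be $\bb$ with only this entry replaced by $h(b_l)$. This position is the first occurrence of its label, so $a_l=a_l^*=\tau(h(b_l))$. Hence both $\ba$ and $\ba^*$ fit $\bb'$. Moreover, $\ba^*$ fits $h(\bb)$. Since $N_{\bb'}/N_{\bb}\to\infty$ and $N_{h(\bb)}/N_{\bb}\to\infty$, three applications of~\eqref{eq:fit} give
\[
P_{\ba}\approx P_{\bb'}\approx P_{\ba^*}\approx P_{h(\bb)}\qquad\text{at weight }N_{\bb}/\Lambda .
\]
Now~\eqref{eq:round} follows from Lemma~\ref{lem:stable}(a) and~\eqref{eq:fit}.
\end{proof}

Lemmas~\ref{lem:upper} and~\ref{lem:lower} imply $S=o(\Lambda)$ and $X=o(\Lambda)$. By Lemma~\ref{lem:basic}(a), the bound~\eqref{eq:fit} improves to
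\begin{equation}\label{eq:fit2}
N_{\bb}H^2(P_{\ba},P_{\bb})=o(\Lambda)\qquad\text{whenever $\ba$ fits $\bb$.}
\end{equation}

\begin{lemma}\label{lem:pair}
Along a further subsequence, there are distinct $i,j\in\cL$ with $\ell_{\tau(i)j}\ge L/(2k^2)$.
\end{lemma}
\begin{proof}
Let $b\ne b'$ be labels that are not tiny. We claim that $x_b$ and $x_{b'}$ have disjoint supports. Suppose that $a$ lies in both. For $\m\in\cM$, choose $\m'$ that fits $\m$. Then $a\m'$ fits both $b\m$ and $b'\m$. Since $n_b$ and $n_{b'}$ are $\Omega(L)$, \eqref{eq:fit2} gives $N_{\m}H^2(P_{b\m},P_{b'\m})=o(\log n)$ for every $\m$. This contradicts~\eqref{eq:sep}.

Let $b$ be medium. The support of $x_b$ contains no large label $a$, because $a$ lies in the support of $x_{\tau^{-1}(a)}$. It contains no tiny label $a$, because $\ell_{ab}\le s_a=o(n_b)$. The supports of the vectors $x_b$, for medium $b$, are thus disjoint nonempty sets of medium labels. So they are singletons $\{\sigma(b)\}$, where $\sigma$ permutes the medium labels.

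Extend $\sigma$ by $\tau$ on $\cL$ and by the identity on the tiny labels. The optimality of $\tau$ gives
\[
\sum_{b\notin\cL}\ell_{\tau(b)b}\ge\sum_{b\notin\cL}\ell_{\sigma(b)b}\ge\sum_{b\notin\cL}n_b-o(L).
\]
The columns outside $\cL$ contain $\sum_{b\notin\cL}n_b+o(L)$ nodes in total, and so do the rows outside $\cL$. Since $\tau(\cL)=\cL$, all but $o(L)$ of the $L$ nodes outside the cells $(\tau(b),b)$ lie in cells of $\cL\times\cL$. One such cell contains at least $L/(2k^2)$ of them.
\end{proof}

\subsection{Disagreements between two large communities}\label{sec:large}
Take $i,j$ from Lemma~\ref{lem:pair}, and put $\ell_*=\ell_{\tau(i)j}$. The cell $(\tau(i),j)$ is not thick. Modify $\cA$ and $\cA'$ by making this cell its own group in both. By~\eqref{eq:M} and $S=o(\Lambda)$, the modified groupings satisfy
\begin{equation}\label{eq:M2}
\log M(\cA)\le\ell_*\log n_i+o(\Lambda),\qquad\log M(\cA')\le\ell_*\log n_j+o(\Lambda).
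\end{equation}

Consider the sets $e$ with one node in this cell and all other nodes in thick cells. Their types are $(\tau(i)\m',j\m)$, where $\m\in\cM$ and $\m'$ fits $\m$. As in~\eqref{eq:count}, a sum over these sets gives the pair $(\m',\m)$ the coefficient $(1+o(1))\ell_*N_{\m}x_{\m}(\m')$.

Fix such a type and work at weight $\omega=\ell_*N_{\m}/\Lambda$. The type makes up a fraction $1-o(1)$ of its block in both groupings, so $r_e^{\cA}\approx r_e^{\cA'}$ by Lemma~\ref{lem:dominant}. Next, $\tau(i)\m'$ fits $i\m$ and $n_i/\ell_*\to\infty$, so $P_{\tau(i)\m'}\approx P_{i\m}$ by~\eqref{eq:fit}. By Lemma~\ref{lem:budget}, both $\omega\KL(r_e^{\cA}\|P_{\tau(i)\m'})$ and $\omega\KL(r_e^{\cA'}\|P_{j\m})$ are bounded. Hence so is $\omega H^2(P_{\tau(i)\m'},P_{j\m})$. For every fixed $s\in(0,1)$, parts (b) and (a) of Lemma~\ref{lem:stable} now give
\[
s\,\omega\KL(r_e^{\cA}\|P_{\tau(i)\m'})+(1-s)\,\omega\KL(r_e^{\cA'}\|P_{j\m})\ge\omega\Delta_s(P_{i\m},P_{j\m})-o(1).
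\]
Sum over the types, bound the left side by Lemma~\ref{lem:budget} and~\eqref{eq:M2}, and use $\ell_*=\Theta(L)$. We obtain
\begin{equation}\label{eq:final}
D_s(i,j)\le s\log n_i+(1-s)\log n_j+o(\log n)\qquad\text{for every fixed }s\in(0,1).
\end{equation}

To pass to the supremum over $s$, fix an even integer $J\ge4$. Round any $s\in(0,1)$ toward $1/2$ to a multiple $s'$ of $1/J$. Concavity and nonnegativity give $D_{s'}\ge(1-2/J)D_s$. The quantity $s\log n_i+(1-s)\log n_j$ increases by a factor of at most $1+1/(J\delta)$. Applying~\eqref{eq:final} at the finitely many values $s'$ gives
\[
\limsup\Gl\le\frac{1+1/(J\delta)}{1-2/J}
\]
along our subsequence. For large $J$ this contradicts $\liminf\Gl>1$. Proposition~\ref{prop:main} is proved.

\subsection{The overall success probability}
Given the row sums, or given the column sums, there are at most $k!(L+1)^{k^2}$ matrices $\ell$ with $L(\ell)=L$. Moreover,
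\[
\PP(\cO_\ell)\le w(\ell)\big[\PP(Z\text{ has the row sums of }\ell)+\PP(Z'\text{ has the column sums of }\ell)\big].
\]
Proposition~\ref{prop:main} therefore gives
\[
\PP(Z'\not\sim Z)\le\epsilon_n\triangleq2kn^{-\delta/3}+2\,k!\sum_{L\ge1}(L+1)^{k^2}n^{-c_1L}=n^{-\Omega(1)}.
\]
By Markov's inequality, $\sum_{z\not\sim Z}\Pi(z)\le\sqrt{\epsilon_n}$ with probability at least $1-\sqrt{\epsilon_n}$. Given $G$, at most one equivalence class has posterior mass above $1/2$, and it contains at most $k!$ labelings. The probability that $Z$ lies in that class and $\Pi(Z)\le\sqrt{\epsilon_n}$ is thus at most $k!\sqrt{\epsilon_n}$. Outside these two exceptional events, $\Pi(z)\le\sqrt{\epsilon_n}<\Pi(Z)$ for all $z\not\sim Z$. This proves Theorem~\ref{thm:ach}.

\subsection{Proof of Theorem~\ref{thm:sharp}}
The impossibility statements follow from Theorem~\ref{thm:conv}. For the others, it suffices to find a fixed $t<1$ with $\liminf\Gh(t)>1$. There are finitely many maps $h$ and $K_t$ is nondecreasing in $t$, so we may treat one map at a time.

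Under (A), Lemma~\ref{lem:basic}(c) gives $K_t(h)\ge(1-C(1-t))K_1(h)$, and we take $t$ close to one.

Under (C), $E(h)=o(\log n)\max_{h(b)\ne b}n_b$. So $\liminf\Gl>1$ and~\eqref{eq:Klow} already give $\Gh(1/2)\to\infty$.

Under (B), let $\alpha=\max_{h(b)\ne b}\alpha_b$, so that $E(h)=O(n^{\alpha}\log n)$. Call $\bb$ \emph{steep} if $\beta_{\bb}<\beta_{h(\bb)}$. Lemma~\ref{lem:basic}(c) applies, with some constant $C$, to all tuples that are not steep. For a steep tuple,
\[
\Delta_t(P_{\bb},P_{h(\bb)})\ge(t-o(1))P_{\bb},\qquad\KL(P_{\bb}\|P_{h(\bb)})=O(P_{\bb}\log n),\qquad N_{\bb}P_{\bb}=\Theta(n^{\gamma_{\bb}}\log n)
\]
for a constant $\gamma_{\bb}$. Suppose that some steep tuple has $\gamma_{\bb}\ge\alpha$. Then $\liminf K_t(h)/E(h)\ge c\,t/(1-t)$ with $c>0$ independent of $t$, and this exceeds one for $t$ close to one. Otherwise the steep tuples contribute $o(n^{\alpha})$ to $K_1(h)$, which is $o(K_1(h))$ by~\eqref{eq:Klow}. In that case $K_t(h)\ge(1-C(1-t)-o(1))K_1(h)$, and we conclude as under (A).

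\section{Proof of Converse (Theorem~\ref{thm:conv})}\label{sec:conv}

\subsection{Failure of the hiding condition}
Along a subsequence, there are $\varepsilon>0$ and a fixed hiding map $h$ with $K_1(h)\le(1-\varepsilon)E(h)$. Reveal $h\circ Z$ and the class sizes $s_b$ to the estimator, and suppose that the sizes are typical. Then $Z$ is uniform on a set of $M$ labelings, where
\[
\log M\ge\sum_{b:h(b)\ne b}\log\binom{s_b+s_{h(b)}}{s_b}\ge(1-o(1))\sum_{b:h(b)\ne b}n_b\log\Big(1+\frac{n_{h(b)}}{n_b}\Big).
\]
Thus $\log M\ge(1-o(1))E(h)$ and $M\to\infty$.

We use Fano's argument. Compare with the experiment in which $G$ is generated from the labels $h\circ Z$. There $G$ is independent of $Z$ given the revealed data, so any estimator succeeds with probability at most $k!/M$. The relative entropy of the true experiment with respect to this one is $(1+o(1))K_1(h)$. By data processing, the true success probability $q$ satisfies
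\[
q\log(M/k!)\le(1+o(1))K_1(h)+\log2 .
\]
Hence $q\le1-\varepsilon+o(1)$.

\subsection{Failure of the local condition}
As in~\cite{as,hwx,zt}, we find pairs of nodes whose labels can be exchanged. Along a subsequence there are $i\ne j$ and $\varepsilon\in(0,1/3)$ with
\[
D_t(i,j)\le(1-3\varepsilon)(t\log n_i+(1-t)\log n_j)\qquad\text{for all }t\in(0,1).
\]
Condition on a typical $Z$. Fix subsets $U_i$ and $U_j$ of the two communities, of sizes $\lceil n_i^{1-\varepsilon}\rceil$ and $\lceil n_j^{1-\varepsilon}\rceil$, and let $U=U_i\cup U_j$. For $v\in U$, let $G_v$ be the vector of indicators of $\{v\}\cup f\in G$, indexed by the sets $f\subset[n]\setminus U$ with $|f|+1\in\cD$. These vectors are independent. They have a product law $\mu_i$ for $v\in U_i$ and a product law $\mu_j$ for $v\in U_j$.

Let $\psi(t)=-\log\sum\mu_i^t\mu_j^{1-t}$. Since $N_{\m}=\Omega(n^\delta)$ and $D_t(i,j)\le\log n$, every $\Delta_t(P_{i\m},P_{j\m})$ is $o(1)$, uniformly in $t$. Hence $0\le\psi(t)\le(1+o(1))D_t(i,j)$. Put $y_i=(1-2\varepsilon)\log n_i$ and $y_j=(1-2\varepsilon)\log n_j$. The function $F(t)=\psi(t)-ty_i-(1-t)y_j$ is smooth and concave on $(0,1)$, and
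\[
-\log n\le F\le-(\varepsilon\delta/2)\log n .
\]
Concavity then gives $-(\log n)/(1-t)\le F'(t)\le(\log n)/t$.

Let $\gamma=\varepsilon\delta/8$, and let $t$ maximize $F$ on $[\gamma,1-\gamma]$. If $F'(t)>0$ then $t=1-\gamma$, and if $F'(t)<0$ then $t=\gamma$. So both $(1-t)F'(t)$ and $-tF'(t)$ are at most $2\gamma\log n$. It follows that $F+(1-t)F'\le0$ and $F-tF'\le0$ at $t$. Equivalently,
\begin{equation}\label{eq:tilt}
\psi(t)+(1-t)\psi'(t)\le y_i,\qquad\psi(t)-t\psi'(t)\le y_j .
\end{equation}

Let $\nu=e^{\psi(t)}\mu_i^t\mu_j^{1-t}$. This is a product law, and $\xi=\log(\mu_j/\mu_i)$ is finite on its support. There we have
\[
\log(\nu/\mu_i)=\psi(t)+(1-t)\xi,\qquad\log(\nu/\mu_j)=\psi(t)-t\xi,\qquad\E_\nu\xi=\psi'(t).
\]
For $u,v>0$ and $t\in[\gamma,1-\gamma]$, we have $u^tv^{1-t}\log^2(u/v)\le C_\gamma(\sqrt u-\sqrt v)^2$. Applying this to each coordinate gives $\mathrm{Var}_\nu\,\xi=O(D_{1/2}(i,j))=O(\log n)$.

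Let $\theta$ be a median of $\xi$ under $\nu$. By Chebyshev's inequality, each of the events $\{\xi\ge\theta\}$ and $\{\xi\le\theta\}$ keeps $\nu$-probability at least $1/3$ when intersected with $\{|\xi-\psi'(t)|\le(\log n)^{2/3}\}$. Changing measure and using~\eqref{eq:tilt}, we get
\[
\mu_i(\theta\le\xi<\infty)\ge n_i^{-1+2\varepsilon-o(1)},\qquad\mu_j(-\infty<\xi\le\theta)\ge n_j^{-1+2\varepsilon-o(1)}.
\]
For any fixed $J$, with high probability there are therefore $J$ disjoint pairs $(u,v)\in U_i\times U_j$ with $\xi(G_u)\ge\theta\ge\xi(G_v)$. Select them using only $(G_v)_{v\in U}$.

Exchanging the labels of a selected pair preserves the prior, and multiplies the likelihood of $(G_u,G_v)$ by $e^{\xi(G_u)-\xi(G_v)}\ge1$. The other affected hyperedges contain exactly one of $u,v$ and a further node of $U$. They are independent of the selection. For each $\m$ they number $O(n^{-\varepsilon\delta}N_{\m})$, so their squared Hellinger distances sum to $O(n^{-\varepsilon\delta}\log n)=o(1)$. Their joint likelihood ratio thus tends to one in probability.

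With high probability, then, $J$ distinct labelings have posterior probability at least $\Pi(Z)/2$, so that $\Pi(Z)\le2/J$. Every estimator satisfies
\[
\PP(\widehat Z\sim Z)\le\PP(\Pi(Z)>2/J)+2\,k!/J .
\]
Since $J$ is arbitrary, the success probability tends to zero along the subsequence. This completes the proof of Theorem~\ref{thm:conv}.

\section{Conclusion and Future Directions}\label{sec:end}
For communities of polynomial size, and in the regimes of Theorem~\ref{thm:sharp}, exact recovery has just two obstructions. Either single nodes cannot be classified, or a collection of small communities can be hidden inside larger ones. The GCH threshold is what remains when the sizes are comparable. Three questions are left open.
\begin{enumerate}
\item What is the threshold when the limits $t\uparrow1$ and $n\to\infty$ in $\Gh$ do not commute, and what happens at the critical value?
\item Can the assumption $n_i\ge n^\delta$ be removed? Our proof uses it to place all per-node entropies on the common scale $\log n$.
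\item For which parameters outside Theorem~\ref{thm:alg} can the threshold be reached in polynomial time?
\end{enumerate}

\appendices
\section{Proofs of Lemmas~\ref{lem:basic} and~\ref{lem:stable}}\label{app:div}
Each divergence is a sum over two outcomes. It therefore suffices to prove the scalar statements for $g_t(u,v)$, $\varphi(u|v)$ and $2g_{1/2}(u,v)=(\sqrt u-\sqrt v)^2$.

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
The function $t\mapsto g_t$ is nonnegative and concave on $(0,1)$. This implies $2\min\{t,1-t\}g_{1/2}\le g_t\le2g_{1/2}$, which is (a).

Parts (b) and (c) are immediate if $uv=0$. Otherwise put $s=1-t$ and $y=\log(v/u)$. Then
\[
\varphi(u|v)=u(e^y-1-y),\qquad\frac{g_t(u,v)}{s}=\varphi(u|v)-u\,\frac{e^{sy}-1-sy}{s}.
\]
The last fraction is nonnegative and nondecreasing in $s$, which gives (b). For (c), we need $e^{sy}-1-sy\le Cs^2(e^y-1-y)$ when $y\ge-\log C$. For $y\ge0$, compare the power series. For $-\log C\le y<0$, the left side is at most $s^2y^2/2$, while $e^y-1-y\ge y^2/(2C)$.
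\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:stable}]
The scalar functions are homogeneous of degree one, so we absorb $\omega$ into their arguments. The arguments now range over $[0,\infty)$, and $u\approx v$ means $\sqrt u-\sqrt v\to0$. It suffices to prove each claim along a further subsequence of an arbitrary subsequence.

In (a) and (b), the square roots of all four arguments differ by $O(1)$. We may thus assume that all four have finite limits, or that all four tend to infinity. We use the identity
\begin{equation}\label{eq:id}
t\varphi(r|P)+(1-t)\varphi(r|R)=g_t(P,R)+\varphi(r|P^tR^{1-t})\ge g_t(P,R).
\end{equation}
If the limits are finite, (a) follows from the continuity of $g_t$. Part (b) follows from the lower semicontinuity of $\varphi$ and from~\eqref{eq:id} at the limit, where $r$ and $r'$ agree.

For the other case, let $v\to\infty$ with $\sqrt u-\sqrt v=O(1)$. Then $u/v\to1$, and Taylor expansion gives
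\[
\varphi(u|v)=2(\sqrt u-\sqrt v)^2+o(1),\qquad g_t(u,v)=2t(1-t)(\sqrt u-\sqrt v)^2+o(1).
\]
The second formula gives (a). The first gives $\varphi(r'|R)=\varphi(r|R)+o(1)$, and then~\eqref{eq:id} gives (b).

For (c), let $\bar r=(1-\theta)r+\theta r'$, and note that $\sqrt r-\sqrt P=O(1)$. Suppose first that $P$ is bounded. Then $r$ is bounded. Also $\theta r'\to0$, because $\theta\varphi(r'|P)$ is bounded and $\varphi(r'|P)/r'\to\infty$ whenever $r'\to\infty$. So $\bar r-r\to0$, and $\bar r\approx r$.

Suppose next that $P\to\infty$. Then $r/P\to1$ and $\theta|r-P|=o(\sqrt P)$. With $y=|\sqrt{r'}-\sqrt P|$ we have $\theta y^2=O(1)$. Hence $\theta|r'-P|\le\theta y^2+2\theta y\sqrt P=o(\sqrt P)$. It follows that $|\sqrt{\bar r}-\sqrt r|\le|\bar r-r|/\sqrt r\to0$.
\end{proof}

\section{Proof of Theorem~\ref{thm:alg}}\label{app:alg}
The left side of~\eqref{eq:weighted} is the limit of $\Gl$, so the impossibility statement follows from Theorem~\ref{thm:conv}. Now assume~\eqref{eq:weighted}. Choose $\varepsilon>0$ and $t_{ij}\in(0,1)$ with
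\[
f_{ij}(t_{ij})\ge(1+\varepsilon)(t_{ij}\alpha_i+(1-t_{ij})\alpha_j)\qquad(i\ne j),
\]
and choose $\eta>0$ with $(1-\eta)(1+\varepsilon)>1$. In the first two parts below, we condition on a typical $Z$.

\emph{A good coarse labeling.} We use~\cite[Theorem~5.2]{lei}. It implies that if an $n$-node graph has independent edges, each of probability $O(\log n/n)$, then with high probability its adjacency matrix is within $O(\sqrt{\log n})$ of its mean in operator norm.

Fix $d\in\cD$. For $1\le l<l'\le d$ and $u<v$, count the order-$d$ hyperedges of $G\cap W$ whose $l$-th and $l'$-th smallest nodes are $u$ and $v$. For fixed $l,l'$ these counts are independent, and each is a sum of independent indicators with total mean $O(\log n/n)$. Arrange them in a symmetric matrix and truncate the entries at one. A given row sum decreases by two or more with probability $O(\log^4n/n^2)$, and its mean decreases by $O(\log^2n/n)$. So with high probability, truncation changes the centered matrix by $O(1)$ in operator norm. The cited bound applies to the truncated matrix. Summing over $l,l'$ gives $\|A^{(d)}-\E A^{(d)}\|_{\mathrm{op}}=o(1)$.

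Let $T^{(d)}_{uv}=B^{(d)}_{Z_uZ_v}/n$. This matrix has rank at most $k$, and $\|\E A^{(d)}-T^{(d)}\|_{\mathrm{op}}=o(1)$. The best rank-$k$ approximation $\widehat A^{(d)}$ therefore satisfies
\[
\|\widehat A^{(d)}-T^{(d)}\|_{\mathrm F}^2\le8k\|A^{(d)}-T^{(d)}\|^2_{\mathrm{op}}=o(1).
\]
Hence all but $o(n)$ nodes are embedded within $o(n^{-1/2})$ of their concatenated rows of the matrices $T^{(d)}$. By assumption, the rows of different communities in $\cK$ are at distance $\Omega(n^{-1/2})$. Take one such node from each community in $\cK$ as its center. The other communities contain $o(n)$ nodes, so the resulting coarse labeling has $o(n)$ errors.

\emph{Refinement.} Condition also on $W$ and $G\cap W$, which determine this coarse labeling. By Hoeffding's inequality, we may assume that at every node, and for every $\m$ with entries in $\cK$, a fraction $1-\eta+o(1)$ of the corresponding potential hyperedges lie outside $W$.

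Let $Z_v=i$, $j\ne i$ and $t=t_{ij}$. Apply Markov's inequality to the $(1-t)$-th power of the ratio of the scores of $j$ and $i$ at $v$. A set $e\ni v$ outside $W$ whose other nodes have correct coarse labels $\m$ contributes the factor $1-\Delta_t(P_{i\m},P_{j\m})$. There are $o(n^{d-1})$ other sets $e\ni v$ of order $d$, and each contributes $1+O(\log n/n^{d-1})$. The expected number of nodes of community $i$ that receive label $j$ is thus at most
\[
(1+o(1))\,n_i(n_j/n_i)^{1-t}\,n^{-(1-\eta)f_{ij}(t)+o(1)}=o(1).
\]
So with high probability $Z$ is among the refined labelings.

\emph{Selection.} By Theorem~\ref{thm:ach}, Step 5 returns a labeling equivalent to $Z$ with high probability, provided the hiding condition holds. To check it, fix $t<1$ that is at least $1/2$ and at least every $t_{ij}$, and let $h$ be a hiding map.

If $h$ moves a label in $\cK$, then $K_t(h)=\Omega(n\log n)$ by~\eqref{eq:Klow}, while $E(h)\le n\log k$. Otherwise $h$ fixes $\cK$ pointwise. Keep only the tuples that have one moved entry and all other entries in $\cK$. Since $f_{ij}(t)/(1-t)$ is nondecreasing in $t$,
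\[
K_t(h)\ge\sum_{b:h(b)\ne b}n_b\Big(\frac{f_{b\,h(b)}(t)}{1-t}-o(1)\Big)\log n
\ge(1+\varepsilon-o(1))\sum_{b:h(b)\ne b}n_b\log n_{h(b)}\ge(1+\varepsilon-o(1))E(h).
\]
Hence $\liminf\Gh(t)>1$, which completes the proof.

\end{document}
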